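\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\title{Polynomial-Time Algorithms and a Complexity Dichotomy for Structurally Observable Graphs Under Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Lu, Ho and Cao determined how many vertices of a marked digraph must have their in-neighbors changed to obtain a structurally observable graph (SOG). They gave an $O(nm)$ algorithm for $n$ vertices and $m$ arcs, and asked whether the problem stays polynomial under communication constraints. We describe such constraints by a zero-one matrix that tells which receiving ports can be linked to which transmitting ports. We answer the question for every class of matrices closed under deleting and permuting rows and columns. If the triangular rank is bounded on the class, a cheapest SOG can be found in polynomial time, for arbitrary nonnegative costs on ports and on added sensors. The degree of the polynomial depends on the bound. If the triangular rank is unbounded, feasibility is NP-complete even with a single sensor. For unrestricted links and a fixed nonempty set of sensors, we also extend the known formula to arbitrary nonnegative vertex costs and find an optimal SOG in $O(n+m)$ operations.
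\end{abstract}

\section{Introduction}
Let a network of agents, indexed by a finite set $V$, evolve according to
\begin{equation}\label{eq-system}
\left\{\begin{aligned}
&\xi_v[t+1]=f_v((\xi_u[t])_{u\in\mathbf N_v}), && v\in V,\\
&\eta_v[t]=\xi_v[t], && v\in S.
\end{aligned}\right.
\end{equation}
Its interaction digraph $G=(V,E)$ has an arc $(u,v)$ whenever $u\in\mathbf N_v$. The vertices in $S$ carry sensors and are called \emph{marked}. The system is \emph{observable} if different initial states always produce different output sequences. Often $G$ is known and the functions $f_v$ are not. One then wants to change the network, as cheaply as possible, into a marked digraph that guarantees observability by itself.

\subsection{Background and Motivations}
Weiss and Margaliot \cite{WM} proved that a conjunctive Boolean network is observable exactly when its digraph decomposes into observed paths, and they found a smallest set of additional sensors in polynomial time. The decomposition is sufficient for all Boolean networks \cite{WM2}, and it was used to design pinning controllers in \cite{Zpin}. Zhu, Lu, Ho and Cao \cite{Z} (see \cite{Zj} for the journal version) showed that it guarantees observability of (\ref{eq-system}) whenever the single-variable functions among the $f_v$ are injective. They called these digraphs structurally observable graphs (SOGs).

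A vertex is \emph{controlled} if its set of in-neighbors is replaced. The main theorem of \cite{Z} states that, for $S\neq\emptyset$, the least number of controlled vertices needed to obtain an SOG is
\begin{equation}\label{eq-old}
d=|\bar M_G|+|S^2_G|.
\end{equation}
The two terms count certain unmarked vertices and cycles; we recall them in Section~\ref{sec-p1}. The accompanying algorithm takes time $O(nm)$.

This theorem assumes that all vertices cost the same and that a controlled vertex can listen to any vertex. The conclusion of \cite{Z} asks whether the problem becomes NP-hard or remains polynomial when communication is constrained. We know of no earlier answer. For structured linear systems, where the criterion is a different one, minimum-cost input and output selection is polynomial \cite{PKA}, while minimum-cost link insertion is NP-hard by a reduction from Hamiltonian paths \cite{ZZ}. Unrestricted constraints encode Hamiltonian paths in our setting too. The substantial question is therefore which constraints cause the hardness.

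\subsection{Contributions of This Paper}
We give the vertices receiving and transmitting ports. A zero-one matrix $H$ lists the pairs of ports that may be linked, and a link costs the sum of the costs of its two ports. The \emph{triangular rank} of $H$ is the largest order of a square submatrix that can be permuted to triangular form with ones on the diagonal. Our results are the following.
\begin{itemize}
\item[(1)] For every class of matrices closed under deleting and permuting rows and columns, the constrained problem is polynomial if the triangular rank is bounded, and NP-hard otherwise (Theorem~\ref{thm-main}). The algorithm chooses links and additional sensors together, for arbitrary nonnegative costs. Its exponent depends on the rank bound and is large. The problem of \cite{Z} is the case of an all-ones matrix, with unit control costs and no additional sensors.
\item[(2)] For unrestricted links and a fixed nonempty sensor set, we characterize all vertex sets whose control yields an SOG. This gives an explicit formula for arbitrary nonnegative vertex costs and an algorithm with $O(n+m)$ operations (Theorem~\ref{thm-weighted}). For unit costs the formula reduces to (\ref{eq-old}).
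\item[(3)] That formula remains exact if each vertex is barred from listening to at most $t$ vertices and from being heard by at most $t$ vertices, provided that $d\ge 2t+2$ (Theorem~\ref{thm-persist}).
\end{itemize}

Several ingredients come from other areas. Triangular rank is the semi-ladder index of the complementary relation, and our two uses of Ramsey's theorem follow \cite[Lemmas 2 and 4]{FPST}. Fixing a connecting tree, balancing degrees and taking an Euler tour is a familiar method for low-rank traveling salesman problems \cite{Bar}. Merging cycles by exchanging successors is the patching idea of \cite{GG}. The use of the Steinitz lemma to find small improving steps follows \cite{EW}.

Section~\ref{sec-sog} recalls SOGs and gives an example. Section~\ref{sec-min} states and solves the two realization problems. Section~\ref{sec-further} proves result (3), and Section~\ref{sec-app} treats particular architectures. The proof of one lemma is deferred to the Appendix.

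{\bf Notations:} We write $n=|V|$, $m=|E|$, $h=|S|$ and $[k]=\{1,\dots,k\}$. Loops are allowed. For a cost function $c$, we put $c(X)=\sum_{v\in X}c(v)$. A \emph{zero rectangle} of a matrix is a product $X\times Y$ of a nonempty row set and a nonempty column set on which all entries vanish.

\section{Structurally Observable Graphs and a Motivating Example}\label{sec-sog}
If $v$ has exactly one in-neighbor, denote it by $p(v)$. Otherwise $p(v)$ is undefined. A \emph{$p$-cycle} is the vertex set of a periodic orbit of $p$; distinct $p$-cycles are disjoint. A \emph{string} is a sequence $w_0,\dots,w_l$ of distinct vertices, $l\ge0$, with $w_{i+1}=p(w_i)$ for $i<l$. An observed path in the sense of \cite{WM,Z} is a string, read backwards, whose only marked vertex is $w_0$.

\begin{definition}\label{def-sog}
A marked digraph is an SOG if its vertex set can be partitioned into strings that begin at marked vertices.
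\end{definition}

Cutting the strings before every marked vertex gives a decomposition into observed paths. So this is the class of digraphs realized in \cite{Z}.

\begin{example}\label{ex}
Let $V=[6]$, $S=\{1\}$ and $E=\{(2,1),(4,3),(5,4),(4,5)\}$. Suppose that controlling the six vertices costs $9,7,1,5,4,2$, respectively. Controlling $\{2,6\}$ costs $9$ and can produce the string $1,2,6,3,4,5$. The cheaper pair $\{5,6\}$ fails, because the string from the sensor stops at $2$. The cheaper pair $\{2,3\}$ also fails, because the single string would have to end both at $6$ and in $\{4,5\}$. Thus knowing that two vertices are needed does not tell us which two to choose.
\end{example}

\section{Minimum Realization Problems With Costs and Constraints}\label{sec-min}
Call $\Lambda\subseteq V$ \emph{sufficient} if some choice of in-neighbor sets for its vertices turns $G$ into an SOG.

\begin{problem}\label{p1}
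Given $G$, a nonempty marked set $S$ and costs $\alpha:V\to\mathbb Q_{\ge0}$, find a sufficient set $\Lambda$ minimizing $\alpha(\Lambda)$, together with the new in-neighbors.
\end{problem}

A vertex that may not be controlled is modeled by a cost larger than the total cost of the permitted vertices.

To express communication constraints, let $R$ and $C$ be disjoint finite sets of \emph{receiving} and \emph{transmitting ports}. Each port $a$ has an owner $o(a)\in V$ and a cost $c(a)\in\mathbb Q_{\ge0}$. A vertex may own any number of ports, including none. Given $H\in\{0,1\}^{R\times C}$, a \emph{link} is a pair $(a,b)$ with $H(a,b)=1$. A sensor at $v$ costs $\sigma(v)\in\mathbb Q_{\ge0}\cup\{\infty\}$, where $\sigma=0$ on $S$. Here $S$ may be empty.

A \emph{design} consists of a set $L$ of links and a set $J\subseteq V$. A vertex $v$ is controlled if it owns the receiving port of a link in $L$. Its in-neighbor set is then replaced by $\{o(b):(a,b)\in L,\ o(a)=v\}$. The cost of the design is
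\[
\sigma(J)+\sum_{(a,b)\in L}\bigl(c(a)+c(b)\bigr).
\]
The design is \emph{feasible} if this cost is finite and the new digraph, with marked set $S\cup J$, is an SOG.

\begin{problem}\label{p2}
Find a feasible design of least cost, or report that there is none.
\end{problem}

Problem~\ref{p1} is the case in which each vertex $v$ owns one receiving port of cost $\alpha(v)$ and one free transmitting port, $H$ is all ones, and $\sigma=\infty$ outside $S$. Indeed, a controlled vertex either has exactly one new in-neighbor, or ends its string and need not be controlled.

\subsection{The Study of Problem \ref{p1}}\label{sec-p1}
In this subsection only, we also regard $p(v)$ as undefined when the unique in-neighbor of $v$ is marked, since observed paths never use such a step. A $p$-cycle $Q$ is \emph{isolated} if $p^{-1}(Q)=Q$. In (\ref{eq-old}), $\bar M_G$ is $V\setminus(S\cup p(V))$ and $S_G^2$ is the set of isolated $p$-cycles.

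Let $\Omega$ consist of $S$ and all vertices reached from $S$ by iterating $p$. If $\Omega=V$, growing a string from each marked vertex in turn shows that $G$ is already an SOG. We therefore assume $\Omega\ne V$. For $U\subseteq V$, put
\[
\nu(U)=|U|-|p(U)|+z(U),
\]
where $z(U)$ counts the $p$-cycles $Q$ with $U\cap p^{-1}(Q)=Q$.

\begin{lemma}\label{lem-suff}
The function $\nu$ is nondecreasing. A set $\Lambda$ is sufficient if and only if $\Lambda\cap\Omega\ne\emptyset$ and $\nu(V\setminus\Lambda)\le h$.
\end{lemma}
\begin{proof}
Put $U=V\setminus\Lambda$. A \emph{$U$-string} is a string whose vertices, except possibly the last, lie in $U$. We claim that the least number of $U$-strings partitioning $V$ is
\begin{equation}\label{eq-count}
n-|p(U)|+z(U)=|\Lambda|+\nu(U).
\end{equation}
Each vertex outside $p(U)$ begins a string. Each cycle counted by $z(U)$ lies in $p(U)$ and cannot be entered from outside, so a further string begins in it. This proves the lower bound.

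For the upper bound, start a string at each vertex outside $p(U)$ in turn, and extend it through unused vertices as far as a $U$-string can go. Let $W$ be the set left unused. If $v\in U$ is used and $p(v)$ is defined, then $p(v)$ is used. Hence $W\subseteq p(W\cap U)$, so $W\subseteq U$ and $p$ permutes $W$. No vertex of $U$ enters one of the cycles in $W$ from outside it. These cycles are therefore counted by $z(U)$, and one string covers each. This proves the claim.

Moving one vertex from $U$ to $\Lambda$ requires at most one more string. By (\ref{eq-count}), it does not increase $\nu$.

Let $\Lambda$ be sufficient. Take the $h$ strings given by the observed paths of the new digraph, and cut them after each vertex of $\Lambda$. This gives at most $h+|\Lambda|$ $U$-strings, so $\nu(U)\le h$. If $\Lambda$ missed $\Omega$, the $h$ strings would stay inside $\Omega\neq V$.

Conversely, assume both conditions. Carry out the construction above, starting with a marked vertex whose orbit meets $\Lambda$. The first string then ends in $\Lambda$. Every marked vertex begins a string, and every vertex of $\Lambda$ ends one. By (\ref{eq-count}), the number $k$ of unmarked strings is at most $|\Lambda|$. Suppose that $k_1$ of them end in $\Lambda$. Append these to the first string one after another, each time making the first vertex of the new string the only in-neighbor of the current last vertex. Now $|\Lambda|-k_1\ge k-k_1$ marked strings end in $\Lambda$. Append each remaining unmarked string to a different one of them.
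\end{proof}

We next partition $V$ into \emph{cells} and give each cell a list of \emph{prices}.
\begin{itemize}
\item If $p(v)$ is undefined, $\{v\}$ is a cell with the single price $\alpha(v)$.
\item If $u\in p(V)$ lies on no $p$-cycle, the fiber $p^{-1}(u)$ is a cell. Its prices are the costs of its vertices, with one largest cost left out.
\item For each $p$-cycle $Q$, the set $p^{-1}(Q)$ is a cell. Form the list for each fiber $p^{-1}(u)$, $u\in Q$, as above, join these lists, and raise one largest entry by
\[
\varepsilon_Q=\max\Bigl\{0,\ \min_{v\in Q}\bigl(\alpha(v)-\tilde\alpha(v)\bigr)\Bigr\}.
\]
Here $\tilde\alpha(v)$ is the largest cost of another vertex in the fiber containing $v$, or $0$ if there is none. If $Q$ is isolated, the joined list is empty, and the cell gets the single price $\varepsilon_Q$.
\end{itemize}
There are $n-|p(V)|+|S_G^2|=h+d$ prices. Let $\Phi(\alpha)$ be the sum of the $d$ smallest. Let $\alpha^v$ denote $\alpha$ with the cost of $v$ set to zero.

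\begin{theorem}\label{thm-weighted}
If $S\ne\emptyset$ and $G$ is not an SOG, the optimal cost in Problem~\ref{p1} is
\begin{equation}\label{eq-new}
\min_{v\in\Omega}\bigl(\alpha(v)+\Phi(\alpha^v)\bigr).
\end{equation}
An optimal SOG can be computed with $O(n+m)$ operations, counting an addition, subtraction or comparison of costs as one operation.
\end{theorem}
\begin{proof}
The function $\nu$ is additive over cells. We claim that, for a cell $X$ and an integer $j\ge0$, the minimum of $\alpha(X\setminus U)$ over $U\subseteq X$ with $\nu(U)\le j$ is the sum of the prices of $X$ other than the $j$ largest.

For the first kind of cell, $\nu(U)=|U|$. For the second, $\nu(U)=\max\{|U|-1,0\}$. The claim is immediate in both cases.

For $X=p^{-1}(Q)$, the value $\nu(U)$ differs from $|U|-|p(U)|$ only at $U=Q$, where it is $1$ instead of $0$. If $j\ge1$, this has no effect. A best $U$ then consists of a costliest vertex of each fiber and up to $j$ costliest remaining vertices, and the raised price is among those left out. If $j=0$, we must take at most one vertex from each fiber, with $U\ne Q$. When $\varepsilon_Q>0$, the set $Q$ is the unique best choice of at most one vertex per fiber, and the cheapest departure from it loses $\varepsilon_Q$. When $\varepsilon_Q=0$, some $v\in Q$ has $\alpha(v)\le\tilde\alpha(v)$, so some best choice avoids $v$. The claim follows.

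Distributing the allowance $h$ among the cells, we get
\begin{equation}\label{eq-phi}
\Phi(\alpha)=\min\{\alpha(\Lambda):\nu(V\setminus\Lambda)\le h\}.
\end{equation}
Since $\nu$ is nondecreasing, the same minimum under the extra condition $v\in\Lambda$ is $\alpha(v)+\Phi(\alpha^v)$. Lemma~\ref{lem-suff} now gives (\ref{eq-new}).

It remains to evaluate each term of (\ref{eq-new}) in constant time. Before any raising, setting $\alpha(v)$ to zero replaces at most one list entry by zero. That entry is $\alpha(v)$ if $p(v)$ is undefined, and $\min\{\alpha(v),\tilde\alpha(v)\}$ if $v$ shares its fiber with another vertex. In a cycle cell, $\varepsilon_Q$ and the entry carrying it may change as well. So at most three prices change. The changes can be read from the three largest costs in each fiber and, for each cycle, the two largest unraised entries and the two smallest differences $\alpha-\tilde\alpha$.

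Order the original prices increasingly, breaking ties by index. An unchanged price of rank at most $d-3$ stays among the $d$ smallest, and one of rank above $d+3$ stays outside them. It is therefore enough to know the sum of the former and the at most six prices in between. Linear-time selection \cite{BFPRT} provides these data in $O(n)$ operations.

For the best $v$, selection within the cells gives a minimizer of (\ref{eq-phi}) for $\alpha^v$. We add $v$ to it and apply the construction of Lemma~\ref{lem-suff}. Both steps take linear time.
\end{proof}

\begin{remark}\label{rem-unit}
For unit costs all prices equal $1$, so the optimum is at least $d$ by (\ref{eq-phi}). The orbit of a marked vertex contains a vertex $v$ at which $p$ is undefined, or a cycle vertex $v$ that shares its fiber. Setting its cost to zero turns one price into $0$ and leaves the others unchanged. Thus (\ref{eq-new}) equals $d$, which recovers (\ref{eq-old}). In Example~\ref{ex} the prices are $2,4,7$, with $d=2$ and $\Omega=\{1,2\}$. Formula (\ref{eq-new}) gives $\min\{9+6,\ 7+2\}=9$.
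\end{remark}

\subsection{The Study of Problem \ref{p2}}
From now on $p$ has the meaning given in Section~\ref{sec-sog}, and $N=n+|R|+|C|$.

\begin{definition}
A \emph{triangular sequence} of a zero-one matrix $H$ is a sequence $(a_1,b_1),\dots,(a_k,b_k)$ with $H(a_i,b_i)=1$ for all $i$ and $H(a_i,b_j)=0$ for $i<j$. The \emph{triangular rank} $\tau(H)$ is the largest length of such a sequence.
\end{definition}

We first separate the choice of ports, which determines the cost, from the way they are paired. Give each vertex $v$ two \emph{slots}, $v^+$ and $v^-$. There are three kinds of \emph{elements}:
\begin{itemize}
\item a symbol $e_v$ whenever $p(v)$ is defined, which occupies $v^+$ and $p(v)^-$;
\item a receiving port $a$, which occupies $o(a)^+$;
\item a transmitting port $b$, which occupies $o(b)^-$.
\end{itemize}
A \emph{plan} is a set $x$ of elements that occupies no slot twice and does not contain $\{e_v:v\in Q\}$ for any $p$-cycle $Q$. Let $J(x)$ be the set of vertices whose minus slot is unoccupied. The cost of $x$ is $\sigma(J(x))$ plus the cost of its ports.

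A \emph{wiring} of $x$ is a set of links that matches $x\cap R$ perfectly with $x\cap C$. Draw an \emph{arrow} $v\to p(v)$ for each $e_v\in x$, and an arrow $o(a)\to o(b)$ for each link $(a,b)$ of the wiring. Each vertex has at most one incoming and one outgoing arrow. The wiring is \emph{valid} if the arrows form no cycle.

\begin{lemma}\label{lem-plan}
A plan $x$ of finite cost with a valid wiring $L$ gives a feasible design $(L,J(x))$ of the same cost. Conversely, each feasible design gives a plan of no greater cost that has a valid wiring.
\end{lemma}
\begin{proof}
The arrows of a valid wiring partition $V$ into paths beginning in $J(x)$. These paths are strings of the new digraph.

Conversely, partition the digraph of a feasible design as in Definition~\ref{def-sog}. For each two consecutive vertices $v,u$ of a string, take $e_v$ if $v$ is not controlled. Otherwise take a link $(a,b)$ of the design with $o(a)=v$ and $o(b)=u$, together with its two ports. This gives a plan $x$ with $J(x)\subseteq S\cup J$ and a valid wiring.
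\end{proof}

\subsubsection{The case of bounded triangular rank}
Fix $r\ge1$ and assume $\tau(H)\le r$. Put
\[
\gamma=2r(12r+1)^{40r(12r+1)},\quad \Delta=(8r+1)^r,\quad g=\gamma+4\Delta .
\]
We will divide $H$ into at most $r$ blocks, in each of which an optimal plan satisfies Hall's matching condition with a surplus of at least $g$. Near that plan, each block then behaves as if all its entries were ones. This rests on the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem-ham}
Let $M\in\{0,1\}^{[k]\times[k]}$ with $k\ge1$ and $\tau(M)\le r$. Suppose that every zero rectangle $X\times Y$ of $M$ satisfies $|X|+|Y|\le k-\gamma$. Then there is a permutation $\pi$ of $[k]$ with exactly one cycle such that $M(i,\pi(i))=1$ for all $i$. It can be found in time $k^{O(r)}$.
\end{lemma}

\begin{remark}
Lemma~\ref{lem-ham} resembles Jackson's Chv\'atal--Erd\H{o}s theorem for digraphs \cite{Ja} and its recent refinements \cite{AS,LN}. Those results need a connectivity that grows with the largest vertex set spanning no $2$-cycle. No bound on such sets is assumed here.
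\end{remark}

We normalize the instance as follows. Delete all zero rows and columns of $H$. Replace each infinite sensor cost by a number exceeding the sum of all finite costs, and scale the costs to integers. The cost of a plan is now a constant plus a sum of weights of its elements. Add $2^{-j}$ to the weight of the $j$th element, for $j=1,2,\dots$. Distinct plans then have distinct costs, and a cheapest plan with a valid wiring is also cheapest for the original costs.

A \emph{block} is a pair $(R',C')$ of nonempty sets of rows and columns whose submatrix has no zero row or column. A \emph{split} of a block is an inclusion-maximal zero rectangle $X\times Y$ inside it. \emph{Splitting} replaces the block by $(X,C'\setminus Y)$ and $(R'\setminus X,Y)$. We start from the single block $(R,C)$, or from no block if there are no links.

\begin{lemma}\label{lem-split}
Repeated splitting always produces a family of at most $r$ blocks. Each block has at most $N^r$ splits, and these can be listed in time $N^{O(r)}$.
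\end{lemma}
\begin{proof}
Each row of $X$ has a one in $C'\setminus Y$. By maximality, each column of $C'\setminus Y$ has a one in $X$. So the first part is a block, and by symmetry so is the second. A triangular sequence of the first part followed by one of the second is triangular. Hence the sum of the triangular ranks of the blocks never increases, and each of these ranks is at least one.

The set $C'\setminus Y$ is the union of the supports, within $C'$, of the rows of $X$. In a minimal set of rows with the same union, every row has a private column. Such a set therefore has at most $r$ rows. It determines $Y$, and $Y$ determines $X$.
\end{proof}

A \emph{frame} consists of a set $L_0$ of links with pairwise distinct ports, and some of the blocks of a family obtained by repeated splitting. Write these blocks as $(R_1,C_1),\dots,(R_q,C_q)$, where $0\le q\le r$. For a plan $x$, let $A_i$ and $B_i$ be the sets of its ports in $R_i$ and $C_i$, respectively, that are not used by $L_0$. We consider three conditions.
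\begin{itemize}
\item[(C1)] The plan contains all ports of $L_0$, each of its other ports lies in a block of the frame, and $|A_i|=|B_i|$ for all $i$.
\item[(C2)] For all $i$, every split $X\times Y$ of the $i$th block has \emph{surplus} $|A_i\setminus X|-|B_i\cap Y|$ at least $\gamma$.
\item[(C3)] The arrows of $x$ and $L_0$ form no cycle, and the multidigraph $D_x$ defined next is weakly connected.
\end{itemize}
Call the maximal paths of these arrows \emph{segments}, allowing single vertices. The vertex set of $D_x$ is $\{0,1,\dots,q\}$, and each segment gives one arc $(i,j)$. The minus slot of the first vertex of the segment holds a port of some $B_i$, or is empty, in which case $i=0$. The plus slot of its last vertex holds a port of some $A_j$, or is empty, in which case $j=0$.

\begin{lemma}\label{lem-wire}
A plan satisfying (C1)--(C3) for a given frame has a valid wiring, which can be found in time $N^{O(r)}$.
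\end{lemma}
\begin{proof}
By (C1), in-degree and out-degree in $D_x$ agree at $1,\dots,q$, and hence also at $0$. By (C3), $D_x$ has an Euler tour visiting all its vertices. The tour arranges the segments in one cyclic order. Each junction between consecutive segments is labeled by a vertex of $D_x$.

Fix $i\ge1$ and put $k=|A_i|$. Cut the cyclic order at the $k$ junctions labeled $i$. Each of the resulting $k$ \emph{stretches} begins with a port of $B_i$ and ends with a port of $A_i$. Let $M(j,j')$ be the entry of $H$ for the last port of stretch $j$ and the first port of stretch $j'$. Then $\tau(M)\le r$. Every zero rectangle of $M$ lies in a split $X\times Y$ of the block. By (C2), its total number of rows and columns is at most
\[
|A_i\cap X|+|B_i\cap Y|\le k-\gamma .
\]
Lemma~\ref{lem-ham} rearranges the stretches into one cyclic order in which every junction labeled $i$ is a link. All other junctions are unchanged.

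Do this for $i=1,\dots,q$, and then cut at the junctions labeled $0$, of which there is at least one. The links at the remaining junctions, together with $L_0$, form a valid wiring.
\end{proof}

The next lemma divides the difference between two plans into small parts that can be changed independently.

\begin{lemma}\label{lem-exch}
For any plans $x$ and $y$, the symmetric difference $x\triangle y$ can be partitioned into \emph{pieces}, each with at most four ports, such that $x\triangle P$ is a plan for every union $P$ of pieces.
\end{lemma}
\begin{proof}
Join two elements of $x\triangle y$ when they share a slot, and consider the connected components. Switching any union of components leaves every slot occupied at most once.

Only the elements $e_v$ occupy two slots, and no two of them share a plus slot. So a component involves at most one minus slot. If it involves none, it consists of at most two ports on one plus slot. Otherwise it has at most two elements on its minus slot. Each of these is a port, or an element $e_v$ with at most one port attached at $v^+$. Thus each component has at most two ports.

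Let $Q$ be a $p$-cycle. If some $e_v$ with $v\in Q$ lies in neither plan, no switching completes $Q$. Otherwise there are $v,v'\in Q$ with $e_v\in y\setminus x$ and $e_{v'}\in x\setminus y$. Merge their components into one piece. If this piece is switched, $e_{v'}$ is absent, and if it is not, $e_v$ is absent. The minus slots of both components belong to vertices of $Q$, so no component is merged for two different cycles. Each unmerged component forms a piece by itself.
\end{proof}

A \emph{run} of $x$ is a maximal path of arrows coming from the elements $e_v\in x$, possibly a single vertex, together with the contents of the two slots at its ends. It is specified by two vertices and two optional ports, so there are at most $N^4$ possible runs.

A \emph{template} is a frame with $|L_0|\le rg$, together with a list of at most $2rg+r$ possible runs. A plan \emph{fits} the template if it satisfies (C1) and has all the listed runs. Fitting therefore requires certain elements, forbids certain elements, and imposes the linear equation
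\[
\delta(x):=(|A_i|-|B_i|)_{i\in[q]}=0 .
\]

\begin{lemma}\label{lem-dp}
The cheapest plan fitting a template, if there is one, can be found with $N^{O(r)}$ operations.
\end{lemma}
\begin{proof}
For each vertex $u$, form a group listing first the transmitting ports of $u$ and then, for each $v\in p^{-1}(u)$, the element $e_v$ followed by the receiving ports of $v$. The receiving ports of a vertex at which $p$ is undefined form a separate group. Order the groups so that those of the vertices of each $p$-cycle are consecutive.

Scan the elements in this order, accepting or rejecting each one as the template allows. Three bits suffice to check that the result is a plan. They record whether the current minus slot is occupied, whether the current plus slot is occupied, and whether some $e_v$ of the current cycle has been rejected. Record also the partial value of $\delta$, which lies in $\{-n,\dots,n\}^q$. The task is now a shortest path problem in an acyclic digraph with $O(N(2n+1)^q)$ states.
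\end{proof}

Fitting does not involve (C2), so a fitting plan need not have any wiring. The main step is to show that, for one template, this relaxation loses nothing.

\begin{lemma}\label{lem-key}
Suppose that some plan has a valid wiring, and let $x^*$ be the cheapest such plan. There is a template for which $x^*$ satisfies (C1)--(C3) and is the cheapest fitting plan.
\end{lemma}
\begin{proof}
Fix a valid wiring $L^*$ of $x^*$. Start with the initial family of blocks and $L_0=\emptyset$. We keep every link of $L^*\setminus L_0$ inside a block.

Suppose that some block $(R_i,C_i)$ has a split $X\times Y$ of surplus less than $g$. Every port of $B_i\cap Y$ is linked to a port of $A_i\setminus X$. So the surplus is exactly the number of links of $L^*\setminus L_0$ between $R_i\setminus X$ and $C_i\setminus Y$. Move these links to $L_0$ and split the block. Each remaining link of the old block lies in one of the two new blocks. Repeat as long as possible. By Lemma~\ref{lem-split}, the process stops after fewer than $r$ steps, with $|L_0|\le rg$. Finally, discard the blocks with $A_i=\emptyset$.

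For the resulting frame, $x^*$ satisfies (C1), and all its surpluses are at least $g$. Since $L^*$ is valid, the links of $L^*\setminus L_0$ join all the arcs of $D_{x^*}$ into walks from $0$ to $0$. Each $i\in[q]$ meets an arc, so (C3) holds as well.

Choose a spanning tree of $D_{x^*}$, ignoring directions. List all runs of the segments that belong to this tree or contain a link of $L_0$. At most $2|L_0|$ runs hold a port of $L_0$, and a segment without such a port is a single run. So at most $2rg+r$ runs are listed, and we have a template that $x^*$ fits.

Every plan fitting this template satisfies (C3). Indeed, the chosen segments are also segments of that plan, with the same labels at their ends. They contain every arrow of $L_0$, so no cycle arises, and they supply the spanning tree.

Suppose now that a fitting plan $y$ is cheaper than $x^*$. Apply Lemma~\ref{lem-exch} to $x^*$ and $y$. Switching one piece changes $\delta$ by an integer vector of maximum norm at most $4$, and these vectors sum to zero.

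The Steinitz lemma \cite{GS} states that vectors of norm at most $1$ in $\mathbb R^q$ with sum zero can be ordered so that all partial sums have norm at most $q$. In such an order, our partial sums take at most $(8q+1)^q\le\Delta$ values. If there are more than $\Delta$ pieces, two of the first $\Delta+1$ partial sums agree. This gives a nonempty group of at most $\Delta$ pieces with sum zero. Removing it and repeating, we partition all pieces into zero-sum groups of size at most $\Delta$.

The cost changes of the groups add up to a negative number. Hence switching some single group gives a plan $x'$ cheaper than $x^*$. We have $x^*\cap y\subseteq x'\subseteq x^*\cup y$ and $\delta(x')=0$. So $x'$ fits the template and satisfies (C1) and (C3). It differs from $x^*$ in at most $4\Delta$ ports, so all its surpluses are at least $g-4\Delta=\gamma$. By Lemma~\ref{lem-wire}, $x'$ has a valid wiring. This contradicts the choice of $x^*$.
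\end{proof}

\begin{algorithm}
\caption{Solving Problem \ref{p2} when $\tau(H)\le r$.}\label{alg}
\begin{algorithmic}[1]
\State normalize the instance
\For{every template}
\State find the cheapest fitting plan by Lemma \ref{lem-dp}
\State keep it if it exists and satisfies (C2) and (C3)
\EndFor
\If{no kept plan has finite original cost}
\State\Return ``infeasible''
\EndIf
\State wire the cheapest kept plan $x$ by Lemma \ref{lem-wire}
\State\Return the wiring and the sensor set $J(x)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-poly}
For each fixed $r\ge1$, Algorithm~\ref{alg} solves Problem~\ref{p2} in polynomial time on all instances with $\tau(H)\le r$. It uses $N^{f(r)}$ operations on numbers of polynomial length, where $f(r)=2^{O(r^2\log(2r))}$.
\end{theorem}
\begin{proof}
Every kept plan has a valid wiring by Lemma~\ref{lem-wire}. The cheapest plan with a valid wiring is kept by Lemma~\ref{lem-key}. Lemma~\ref{lem-plan} then gives correctness. By Lemma~\ref{lem-split}, there are $N^{O(r^2)}$ choices of blocks, and hence $N^{O(rg)}$ templates. Lemmas~\ref{lem-split} and \ref{lem-dp} show that each is processed with $N^{O(r)}$ operations.
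\end{proof}

\subsubsection{The case of unbounded triangular rank}
Call a class of zero-one matrices \emph{hereditary} if it is closed under deleting and permuting rows and columns. Let $I_k$ be the identity matrix of order $k$. Let $T_k$ be the matrix of order $k$ with $T_k(i,j)=1$ exactly when $j\le i$.

We use Ramsey's theorem in the following form (see \cite{FPST}): if the pairs of a set of size $\kappa^{\kappa t}$ are colored with $\kappa\ge2$ colors, then some $t$ elements have all their pairs of one color.

\begin{lemma}\label{lem-obs}
A hereditary class has unbounded triangular rank if and only if it contains all $I_k$ or all $T_k$.
\end{lemma}
\begin{proof}
Both matrices have triangular rank $k$. Conversely, take a triangular sequence of length $4^k$ and color the pair $i<j$ by $H(a_j,b_i)$. A monochromatic set of size $k$ gives $I_k$ or $T_k$. One of the two occurs for infinitely many $k$, and hence for all $k$.
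\end{proof}

\begin{theorem}\label{thm-hard}
Let $\mathcal H$ be a hereditary class of unbounded triangular rank. It is NP-complete to decide whether an instance of Problem~\ref{p2} with $H\in\mathcal H$ is feasible. This holds even if there is one sensor, no sensor may be added, and each vertex owns at most one port of each kind.
\end{theorem}
\begin{proof}
A plan with a valid wiring certifies feasibility. In both constructions below, one vertex is marked and $\sigma=\infty$ elsewhere. By Lemma~\ref{lem-plan}, feasibility then means that arrows can be chosen to form one path that starts at the marked vertex and covers $V$. By Lemma~\ref{lem-obs}, there are two cases.

\emph{Case 1: $\mathcal H$ contains all $I_k$.} The Hamiltonian cycle problem is NP-complete for digraphs with in-degrees and out-degrees at most two \cite{Pl}. In such a digraph, split one vertex into a source and a sink, and mark the source. Viewed as edges between tails and heads, the arcs form a bipartite graph of maximum degree two. So they can be divided into two sets $E_1$ and $E_2$, in each of which no two arcs share a tail or a head.

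Let $G$ have the arcs $(u,v)$ with $(v,u)\in E_1$, so that $p(v)=u$. For each $(v,u)\in E_2$, give $v$ a receiving port and $u$ a transmitting port that can be linked only to each other. Then $H$ is an identity matrix. The possible arrows are exactly the arcs of $E_1\cup E_2$. So the instance is feasible exactly when the original digraph is Hamiltonian.

\emph{Case 2: $\mathcal H$ contains all $T_k$.} We give each port a level $\ell$ and put $H(a,b)=1$ exactly when $\ell(a)\ge\ell(b)$. Any such matrix lies in $\mathcal H$. To see this, sort all ports by level, with transmitting ports first in a tie, and use their positions as row and column indices in $T_{|R|+|C|}$.

We reduce from 3-Partition. Its input consists of positive integers $\beta,s_1,\dots,s_{3k}$ with $\sum_js_j=k\beta$ and $\beta/4<s_j<\beta/2$. The question is whether the $s_j$ can be divided into $k$ groups of sum $\beta$. This is NP-complete even for unary input \cite{GJ}.

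Create vertices $z_0,\dots,z_k$ without in-neighbors, and mark $z_0$. Give each of $z_0,\dots,z_{k-1}$ a receiving port of level $\beta$, and each of $z_1,\dots,z_k$ a transmitting port of level $0$. For each $j$, add a separate directed cycle $Q_j$ with $\beta-s_j+1$ vertices. Give these vertices one transmitting port each, of levels $s_j,\dots,\beta$. Give each $v\in Q_j$ a receiving port whose level is $s_j$ less than that of the transmitting port of $p(v)$. A path can thus enter $Q_j$ at any level $\lambda\in\{s_j,\dots,\beta\}$, cover it, and leave at level $\lambda-s_j$.

Given a partition, go from $z_{i-1}$ through the cycles of the $i$th group to $z_i$, always linking ports of equal level. This yields the required path.

Conversely, suppose that such a path exists. It ends at $z_k$, which can have no outgoing arrow, and it uses all ports of the $z_i$. Suppose that it enters $Q_j$ exactly $\mu_j\ge1$ times. A vertex $v\in Q_j$ is left by a link exactly when $p(v)$ is entered by a link. Summing over the links of the path gives
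\[
0\le\sum_{(a,b)}\bigl(\ell(a)-\ell(b)\bigr)=k\beta-\sum_j\mu_js_j\le0 .
\]
Hence all $\mu_j$ equal $1$, and every link joins ports of equal level. The cycles met between two successive vertices of $\{z_0,\dots,z_k\}$ therefore lower the level from $\beta$ to $0$, so their numbers $s_j$ sum to $\beta$.
\end{proof}

Theorems~\ref{thm-poly} and \ref{thm-hard}, with Lemma~\ref{lem-obs}, give our main result.

\begin{theorem}\label{thm-main}
Let $\mathcal H$ be a hereditary class of zero-one matrices, and restrict Problem~\ref{p2} to $H\in\mathcal H$.
\begin{itemize}
\item[(1)] If $\mathcal H$ omits some $I_k$ and some $T_k$, or equivalently has bounded triangular rank, the problem is solvable in polynomial time for all digraphs and all nonnegative port and sensor costs.
\item[(2)] Otherwise, deciding feasibility is NP-complete, even with a single sensor.
\end{itemize}
\end{theorem}

In case (2), no polynomial-time algorithm achieves any finite approximation ratio unless $\mathrm P=\mathrm{NP}$.

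\section{Further Analysis: Constraints That Do Not Raise the Cost}\label{sec-further}
When few links are forbidden at each vertex, the explicit formula of Section~\ref{sec-p1} still applies.

\begin{theorem}\label{thm-persist}
Write an instance of Problem~\ref{p1} as an instance of Problem~\ref{p2}, and replace the all-ones matrix by a matrix $H$ with at most $t$ zeros in each row and each column. If $d\ge2t+2$, the optimal cost is still given by (\ref{eq-new}).
\end{theorem}
\begin{proof}
Forbidding links cannot lower the optimum. Take an optimal plan and a valid wiring for the all-ones matrix. By Remark~\ref{rem-unit}, the wiring has $k\ge d$ links. With $L_0=\emptyset$ and the single block $(R,C)$, the plan satisfies (C1) and (C3).

Form the $k$ stretches and the matrix $M$ as in the proof of Lemma~\ref{lem-wire}, using the entries of $H$. In the digraph with adjacency matrix $M$ and its loops removed, all in-degrees and out-degrees are at least $k-1-t\ge k/2$. Every digraph on $k\ge2$ vertices with this property is Hamiltonian \cite{GH}. Ordering the stretches along a Hamiltonian cycle gives a valid wiring of the same plan for $H$.
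\end{proof}

\begin{remark}
The factor $2$ cannot be improved. Take $2t$ vertices, no arcs and one sensor. Divide the vertices into two equal groups that cannot communicate with each other. Then $d=2t-1$ and there is no feasible design.
\end{remark}

\section{Applications to Communication Architectures}\label{sec-app}
\begin{corollary}
For each fixed $t$, Problem~\ref{p2} is solvable in polynomial time in each of the following cases.
\begin{itemize}
\item[(1)] The vertices form $t$ clusters. Each vertex may listen to the members of a prescribed set of clusters, at a cost that depends on the listening vertex and the cluster.
\item[(2)] Each receiving port is incompatible with at most $t$ transmitting ports.
\item[(3)] Each port has $t$ attributes, and two ports may be linked exactly when they differ in every attribute.
\end{itemize}
\end{corollary}
\begin{proof}
In (1), give each vertex one transmitting port, and one receiving port for each cluster it may listen to. Then $H$ has at most $t$ distinct rows, so $\tau(H)\le t$.

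In (2), the first row of a triangular sequence of length $k$ has at least $k-1$ zeros, so $\tau(H)\le t+1$.

In (3), encode the attributes as real numbers $\theta_1,\dots,\theta_t$. Then $H$ is the support of the real matrix with entries $\prod_{i=1}^t(\theta_i(a)-\theta_i(b))$. Expanding the product shows that this matrix has rank at most $2^t$. A triangular sequence selects a nonsingular submatrix of it, so $\tau(H)\le2^t$.

Theorem~\ref{thm-poly} applies in all three cases.
\end{proof}

In cases (2) and (3), the number of distinct rows is unbounded. So the tractable architectures go beyond those with boundedly many types of ports. The two obstructions also have a direct meaning. The matrices $I_k$ describe dedicated point-to-point lines. The matrices $T_k$ describe a hierarchy in which a receiver can hear every transmitter up to its own level.

\section{Conclusion}
For hereditary classes of communication matrices, triangular rank separates the polynomial cases of minimum SOG realization from the NP-hard ones. This answers the question of \cite{Z} for all such classes. With unrestricted links and fixed sensors, arbitrary vertex costs admit an explicit formula and a linear-time algorithm.

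The exponent in Theorem~\ref{thm-poly} is far too large for practical use. It remains open whether the running time can be brought down to a function of $r$ times a polynomial of fixed degree.

\section*{Appendix: The Detailed Proof of Lemma \ref{lem-ham}}
\begin{proof}
Call a permutation $\pi$ \emph{admissible} if $M(i,\pi i)=1$ for all $i$. No zero rectangle has more than $k$ rows and columns in total, so Hall's theorem gives an admissible $\pi$. Suppose that $\pi$ has at least two cycles. We will find an admissible permutation with fewer cycles that differs from $\pi$ in at most $20r$ places. Repeated exhaustive search then proves both existence and the time bound.

Let $\Gamma$ be the digraph on $[k]$ with an arc $i\to j$ when $M(i,\pi j)=1$. A \emph{switch} is a pair $\{i,j\}$ of distinct vertices with arcs in both directions. If its two vertices lie on different cycles of $\pi$, exchanging $\pi i$ and $\pi j$ merges these cycles and preserves admissibility. So we may assume that every switch lies within one cycle of $\pi$. Call distinct vertices $v,v'$ \emph{twins} if both $\{\pi^{-1}v,\pi^{-1}v'\}$ and $\{\pi v,\pi v'\}$ are switches. Fix $s$ and $t$ on different cycles of $\pi$.

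\emph{Step 1: layers of twins.} We claim that there are sets $W_0=\{s\},W_1,\dots,W_l=\{t\}$, with $1\le l\le2r-1$, such that $\Gamma$ has all arcs from $W_i$ to $W_{i+1}$ and each inner set consists of $40r$ pairwise twins.

If $s\to t$ is an arc, take $l=1$. Otherwise, let $Z\subseteq[k]\setminus\{s,t\}$ meet every path from $s$ to $t$. Let $X$ be the set reachable from $s$ in $\Gamma-Z$, and put $Y=[k]\setminus(X\cup Z)$. Then $X\times\pi Y$ is a zero rectangle, so $|Z|\ge\gamma$. Menger's theorem gives $\gamma$ internally disjoint paths from $s$ to $t$.

Shorten each path $w_0,\dots,w_l$ until there is no arc $w_i\to w_j$ with $j\ge i+2$. The pairs $(w_0,\pi w_0),(w_2,\pi w_2),\dots$ then form a triangular sequence, so $l\le2r-1$. At least
\[
\gamma/(2r)=(12r+1)^{40r(12r+1)}
\]
of the paths have a common length $l$. Put these paths in a fixed order. To each of them attach the following list of at most $6r$ pairs, at all of which $M$ equals one:
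\begin{align*}
&(w_i,\pi w_{i+1}), && 0\le i<l,\\
&(\pi^{-1}w_i,w_i),\quad(\pi w_i,\pi^2w_i), && 0<i<l.
\end{align*}
Consider an earlier path with list $(a_j,b_j)_j$ and a later one with list $(a'_j,b'_j)_j$. Color this pair of paths \emph{good} if $M(a_j,b'_j)=M(a'_j,b_j)=1$ for all $j$. Otherwise, color it by one failing index $j$ together with which of the two entries fails. At most $12r+1$ colors are used, so Ramsey's theorem gives $40r$ paths whose pairs all have one color.

Any color other than good would give a triangular sequence of length $40r$, in the given or the reverse order. So the color is good. Let $W_i$ be the set of $i$th vertices of these paths. The first line of the list gives all arcs from $W_i$ to $W_{i+1}$, and the second gives the twin property. This proves the claim.

\emph{Step 2: a cycle with spare vertices.} Apply Step 1 from $s$ to $t$ and from $t$ to $s$. There are at most $4r-4$ inner sets in total. Put $\Theta(w)=\{\pi^{-1}w,w,\pi w\}$. From each inner set choose a \emph{main} vertex $v$ and a \emph{spare} $v'$, so that the sets $\Theta(w)$ of all chosen vertices are pairwise disjoint and avoid $s$ and $t$. This can be done greedily. Each earlier choice excludes at most five vertices, $s$ and $t$ exclude at most six, and $5(8r-8)+6<40r$.

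Since $\{\pi v,\pi v'\}$ is a switch, $v$ and $v'$ lie on one cycle of $\pi$. This cycle contains the disjoint sets $\Theta(v)$ and $\Theta(v')$, so its length exceeds three and both sets have three elements.

The main vertices, with $s$ and $t$, form a directed cycle $K$ of $\Gamma$. The switches
\begin{equation}\label{eq-switch}
\{\pi^{-1}v,\pi^{-1}v'\},\quad\{\pi v,\pi v'\}\qquad(v\text{ main})
\end{equation}
are pairwise disjoint. Neither they nor the spares meet $K$.

\emph{Step 3: merging.} For each arc $u\to w$ of $K$, put $\pi'u=\pi w$. Let $\pi'=\pi$ outside $K$. Then $\pi'$ is an admissible permutation. Go through the switches (\ref{eq-switch}) one by one. If the two vertices of a switch lie on different cycles of the current permutation, exchange their images. These images are still those under $\pi$, so the exchange preserves admissibility, and it merges the two cycles. Call the result $\pi''$. It differs from $\pi$ in at most $(4r-2)+4(4r-4)<20r$ places.

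Write $i\sim j$ when $i$ and $j$ lie on one cycle of $\pi''$. We have $w\sim\pi'w$ for all $w$, so $w\sim\pi w$ for $w\notin K$. The two vertices of each switch (\ref{eq-switch}) are also equivalent. Hence, for each main vertex $v$,
\[
v\sim\pi^{-1}v\sim\pi^{-1}v'\sim v'\sim\pi v'\sim\pi v .
\]
Thus $w\sim\pi w$ for all $w\notin\{s,t\}$. Each cycle of $\pi$ contains at most one of $s$ and $t$, so it lies within one cycle of $\pi''$. Finally, each arc $u\to w$ of $K$ gives $u\sim\pi'u=\pi w\sim w$. Therefore $s\sim t$, and $\pi''$ has fewer cycles than $\pi$.
\end{proof}

\end{document}
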